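# Identical Weekly Container Delivery Patterns in Liner Shipping: A Short Proof of Long-Run Optimality for Continuous Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Wang, Liu and Qu (2017). The theorem concerns a liner network with the same services and demand in all weeks, finitely many itineraries, and continuous container flows. It states that allowing the delivery pattern to change from week to week does not lower the long-run average cost. The proof has one step: delete the last few weeks of a plan and average what remains. It uses no discretization, periodic solutions or duality. It also shows that the limit defining the long-run cost exists, and it gives a sharp error bound for finite horizons.

**Key Words:** liner shipping; container delivery pattern; flows over time; averaging

## 1 Introduction

Liner ships follow weekly schedules, but a container may travel for several weeks. Cargo loaded in different weeks therefore competes for the same ship. Planning models nevertheless tend to choose a single delivery pattern and use it every week. Wang et al. (2017) asked whether this restriction has a cost. Their main result (their Theorem 3) is that, with continuous flows and unchanging services and demand, it has no effect on the optimal long-run average cost.

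Their proof has three stages. (i) An eventually periodic plan is averaged over one period. (ii) An arbitrary plan is rounded to a grid of width $\varepsilon$ and cut into blocks of weeks, and repeatable sequences of blocks are enumerated to obtain a nearly optimal periodic plan. (iii) The grid width is sent to zero. The existence of the long-run average is argued separately. We know of no other published proof of the theorem.

Related results are classical for flows over time. Ford and Fulkerson (1958) obtained maximum dynamic flows by repeating a static flow. Bellmore and Vemuganti (1973) showed that, with several commodities and a long horizon, repetition falls short of the maximum by at most a constant. Orlin (1984) used optimal continuous flows that repeat every period in a single-commodity model with average convex cost. The closest technique to ours is that of Fleischer and Skutella (2007), who averaged a flow that is completed within its horizon to obtain a feasible static flow.

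Averaging over time is thus a known idea. The contribution of this paper is to show that one average proves the whole theorem, so that stages (ii) and (iii) and the separate existence argument can all be removed. The only obstacle to averaging an arbitrary plan is the cargo still in transit when the horizon ends, and the cost of dropping that cargo is bounded independently of the horizon. The resulting proof is shorter than stage (i) alone and invokes none of the results above.

Sections 2 and 3 set out the problem and the models. Section 4 contains the proof and its consequences. Section 5 gives two examples, and Section 6 concludes.

## 2 Container routing problem

The setting and notation are those of Wang et al. (2017). There is a finite set $\mathcal R$ of weekly routes. Route $r$ has a finite set of legs $\mathcal I_r$ and ships of capacity $E_r\ge 0$, measured in twenty-foot equivalent units (TEUs).

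Each pair $(o,d)$ in a finite set $\mathcal W$ of origin-destination pairs has a weekly demand $q^{od}>0$, a penalty $c^{od}>0$ per TEU dropped, and its own finite set of itineraries $\mathcal H^{od}$. Let $\mathcal H$ be the set of all itineraries, and let $c_h\ge0$ be the handling cost per TEU on itinerary $h$.

A container loaded in week $t$ arrives by the end of week $t+\Gamma$, where $\Gamma$ is a fixed nonnegative integer. Set $\delta_{ri}^{h\tau}=1$ if itinerary $h$ uses leg $i$ of route $r$ exactly $\tau$ weeks after the week of loading, and $\delta_{ri}^{h\tau}=0$ otherwise. No itinerary repeats a leg, so the indicator that $h$ uses this leg at all is

$$\delta_{ri}^{h}=\sum_{\tau=0}^{\Gamma}\delta_{ri}^{h\tau}. \tag{1}$$

A *delivery pattern* is a vector $y=(y_h,\ h\in\mathcal H)$ of volumes loaded in one week, satisfying

$$y\ge0,\qquad \sum_{h\in\mathcal H^{od}}y_h\le q^{od},\quad\forall (o,d)\in\mathcal W. \tag{2}$$

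Inequalities between vectors are componentwise. The cost of a pattern is

$$f(y)=\sum_{h\in\mathcal H}c_hy_h+\sum_{(o,d)\in\mathcal W}c^{od}\Big(q^{od}-\sum_{h\in\mathcal H^{od}}y_h\Big).$$

The function $f$ is affine, and it is nonnegative on patterns. Write $K=f(0)=\sum_{(o,d)\in\mathcal W}c^{od}q^{od}$ for the cost of dropping one week's entire demand.

## 3 Planning models with identical and general patterns

### 3.1 Model with an identical pattern

Model [Identical-Continuous] minimizes $f(y)$ over patterns $y$ satisfying

$$\sum_{h\in\mathcal H}\delta_{ri}^{h}y_h\le E_r,\quad\forall r\in\mathcal R,\ \forall i\in\mathcal I_r. \tag{3}$$

Denote its optimal value by $V=OBJ(\text{Identical-Continuous})$.

### 3.2 Model with general patterns

A *$T$-week plan* is a sequence of patterns $y^1,\dots,y^T$ satisfying

$$\sum_{\tau=0}^{\Gamma}\sum_{h\in\mathcal H}\delta_{ri}^{h\tau}y_h^{t-\tau}\le E_r,\quad\forall r\in\mathcal R,\ \forall i\in\mathcal I_r,\ \forall t=1,\dots,T, \tag{4}$$

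where $y^t=0$ for $t\le0$. Let $C(T)$ be the minimum of $\frac1T\sum_{t=1}^Tf(y^t)$ over all $T$-week plans. The optimal value of model [General-Continuous] is defined as

$$OBJ(\text{General-Continuous})=\lim_{T\to\infty}C(T). \tag{5}$$

We do not assume that this limit exists.

Models [Identical-Integer] and [General-Integer] are obtained by requiring all patterns to be integral. All the minima above are attained, since each feasible set is compact and contains zero.

## 4 Comparison between identical and general patterns

### 4.1 Comparison between the continuous models

**Theorem 1:** In the setting of Section 2, for every integer $T>\Gamma$,

$$V-\frac{\Gamma K}{T}\le C(T)\le V. \tag{6}$$

Consequently, the limit in (5) exists, and

$$OBJ(\text{General-Continuous})=OBJ(\text{Identical-Continuous}).$$

**Proof:** By (1) and (3), using an optimal identical pattern in each of the $T$ weeks satisfies (4). Hence $C(T)\le V$.

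Conversely, take an optimal $T$-week plan, replace its last $\Gamma$ patterns by zero, and average over all $T$ weeks:

$$\bar y=\frac1T\sum_{t=1}^{T-\Gamma}y^t. \tag{7}$$

As an average of patterns, $\bar y$ satisfies (2). For each $\tau=0,\dots,\Gamma$ we have $\bar y\le\frac1T\sum_{t=1}^{T}y^{t-\tau}$, because this sum of nonnegative vectors includes $y^1,\dots,y^{T-\Gamma}$. Thus, by (1) and (4), every leg satisfies

$$\sum_{h\in\mathcal H}\delta_{ri}^{h}\bar y_h=\sum_{\tau=0}^{\Gamma}\sum_{h\in\mathcal H}\delta_{ri}^{h\tau}\bar y_h\le\frac1T\sum_{t=1}^{T}\sum_{\tau=0}^{\Gamma}\sum_{h\in\mathcal H}\delta_{ri}^{h\tau}y_h^{t-\tau}\le E_r.$$

So $\bar y$ is feasible for [Identical-Continuous]. Since $f$ is affine and $f(y^t)\ge0$,

$$V\le f(\bar y)=\frac1T\Big(\sum_{t=1}^{T-\Gamma}f(y^t)+\Gamma f(0)\Big)\le C(T)+\frac{\Gamma K}{T}. \tag{8}$$

This proves (6), and letting $T\to\infty$ gives the rest. □

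This completes the proof of Theorem 3 of Wang et al. (2017). Nothing below is needed for it.

The argument also transfers optimal solutions in both directions. Repeating an optimal identical pattern attains the value (5), so the general model has an optimal solution with a period of one week. Conversely, (6) and (8) give $V\le f(\bar y)\le V+\Gamma K/T$, so every accumulation point of the averages (7) as $T\to\infty$ is an optimal identical pattern.

The equality of the two optimal values does not depend on the signs of the costs. For arbitrary real costs, $f\ge-B$ on the bounded set (2) for some $B\ge0$, and (8) holds with $K+B$ in place of $K$.

### 4.2 Comparison between the integer models

**Corollary 1:** In the setting of Section 2, the limit defining $OBJ(\text{General-Integer})$ exists. If an optimal solution of [Identical-Continuous] has $n$ non-integer components, then

$$V\le OBJ(\text{General-Integer})\le OBJ(\text{Identical-Integer})\le V+n\max_{(o,d)\in\mathcal W}c^{od}. \tag{9}$$

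**Proof:** Let $a_T\in[0,TK]$ be the least total cost of an integral $T$-week plan. The first $S$ weeks and the last $T$ weeks of an $(S+T)$-week plan are themselves plans, since deleting cargo preserves (4). Hence $a_{S+T}\ge a_S+a_T$. Fekete's lemma (Fekete, 1923) states that, for any real sequence with this property, $a_T/T$ tends to $\sup_T a_T/T$. This supremum is finite, so the limit exists.

The first inequality in (9) follows from $a_T/T\ge C(T)$ and Theorem 1. The second follows by repeating an optimal integral pattern. For the third, round the given continuous solution down. This preserves (2) and (3), and each of the $n$ changed components adds at most $\max c^{od}$ to the cost. □

The first two inequalities in (9) are those from which Wang et al. (2017) concluded that the two integer models differ little in practice. That conclusion also rests on the empirical gaps they quote from Wang (2013), which are not re-examined here.

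## 5 Examples

In both examples, all handling costs are 0 and all penalties are 1.

### 5.1 An example of $C(T)=V-\Gamma K/T$

**Example 1:** Fix $\Gamma\ge1$. The only demand is 2 TEUs per week from port 1 to port 3. A fast route and a slow route, each of capacity 2, connect port 1 to port 2. The fast one arrives in the week of departure, and the slow one $\Gamma$ weeks later. Each week, after both arrivals, a ship of capacity 1 leaves port 2 and reaches port 3 within that week. The two itineraries use the fast or the slow route and then the first connecting ship. Here $V=1$ and $K=2$.

For $T\ge2\Gamma$, load:

- 1 TEU on the fast itinerary in each of weeks $1,\dots,T-\Gamma$;
- 1 TEU on the slow itinerary in each of weeks $T-2\Gamma+1,\dots,T-\Gamma$;
- 2 TEUs on the slow itinerary in each of the last $\Gamma$ weeks.

The leg from port 2 to port 3 carries 1 TEU in each of weeks $1,\dots,T$, and the third group reaches it only after week $T$. This is therefore a $T$-week plan. It drops $T-2\Gamma$ TEUs, so its average cost is $1-2\Gamma/T=V-\Gamma K/T$, and the lower bound in (6) is attained. □

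The example also shows why the last weeks are deleted in (7). The average of the whole plan would place $1+2\Gamma/T$ TEUs on a leg of capacity 1.

### 5.2 An example of $OBJ(\text{General-Integer})<OBJ(\text{Identical-Integer})$

**Example 2** (Wang et al., 2017, Examples 1 and 2): A ship of capacity 1 leaves ports 1, 2 and 3, in that order, within each week. Each of the pairs $(1,3)$, $(2,1)$ and $(3,2)$ has demand 1 and one itinerary of two legs. With weekly volumes $u^t$, $v^t$ and $w^t$, respectively, constraints (4) read

$$w^{t-1}+u^t\le1,\qquad u^t+v^t\le1,\qquad v^t+w^t\le1.$$

For an identical pattern, adding the three constraints gives $u+v+w\le3/2$. Hence $V=3/2$, attained at $(\frac12,\frac12,\frac12)$, and $OBJ(\text{Identical-Integer})=2$, attained at $(1,0,0)$. Alternating $(1,0,1)$ and $(0,1,0)$ is feasible and has weekly costs $1,2,1,2,\dots$. With (9), this gives $OBJ(\text{General-Integer})=3/2<2$. □

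In this example, adding $u^1+v^1\le1$, $w^1+u^2\le1$ and $v^2+w^2\le1$ shows that $C(2)=a_2/2=3/2$, whereas $C(3)\le a_3/3\le4/3$. The optimal average cost can therefore decrease as $T$ grows, contrary to a step in the proof of Proposition 1 of Wang et al. (2017). The conclusion of that proposition, that the limit exists, remains true by Theorem 1 and Corollary 1.

## 6 Conclusions

With fixed weekly services and demand and continuous flows, any $T$-week plan with $T>\Gamma$ becomes a feasible identical pattern once its last $\Gamma$ weeks are emptied and the $T$ weeks are averaged. The weekly cost rises by at most $\Gamma K/T$, and this bound cannot be improved in general. This single observation proves that identical and general delivery patterns have the same optimal long-run average cost. With integer flows the two costs can differ, but by no more than the cost of rounding down an optimal continuous pattern.
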